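\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\intS}{\mathring{\Scal}_K}
\newcommand{\SL}{\Sigma_{\Lcal,\Lcal}^{-1}}

\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Convergence of Onflow: a short proof, valid for any initial softmax allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, elementary proof of the convergence theorem for Onflow, the softmax gradient flow proposed by Turinici and Brugiere for portfolio allocation. The argument compares the trajectory with one fixed portfolio through a weighted sum of exponentials. It needs neither an invariance principle nor a classification of the stationary points.

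The conclusion is also stronger. For log-normal assets without transaction fees, the flow tends to the optimal portfolio from every initial softmax allocation, even when the optimum leaves out some assets. The original theorem obtains this only when the start is near the optimum or the limit is interior. We also correct the original formula for the limit, which can fail with three assets.
\end{abstract}

\section{Motivation and literature review}\label{sec:intro}

The mean-variance theory of \citet{markowitz} turns portfolio choice into the maximization of a concave quadratic function, whose coefficients are seldom known in practice. Online methods such as those of \citet{cover} and \citet{helmbold} learn the allocation from the prices instead. In this line of work \citet{onflow} proposed Onflow, which writes the portfolio as the softmax of a vector of scores and moves the scores along a gradient flow.

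Their main theoretical result (Proposition~1 in their paper) treats log-normal assets, exact gradients and zero fees. It states that the optimum is unique, that the reward increases, and that the allocation converges to a point of an explicit finite set. The limit is shown to be optimal in two cases: when the flow starts near the optimum, and when the limit is interior to the simplex, in which case the rate is exponential. The difficulty is that the induced dynamics on the simplex has non-optimal stationary points on the boundary. The original proof lists the stationary points face by face, applies LaSalle's invariance principle, identifies the limit separately in the two cases, and obtains the rate from a compactness argument on a sphere. Optimality of the limit in general is anticipated there in a remark, on grounds of stability, but is not proved.

The same flow has been much studied in reinforcement learning. \citet{agarwal} proved global convergence of the softmax policy gradient for Markov decision processes, using among other things that the sum of the scores is conserved, while \citet{mei} and \citet{walton} obtained $O(1/t)$ rates. More recently, exponentials of the negative scores were used by \citet{varre} to show that the order of attention scores is preserved, and by \citet{lattimore} to bound the scores from below in stochastic bandits. The argument closest to ours is that of \citet[Appendix~A]{bengio}, which concerns a \emph{linear} objective. They suppose that the limiting value is not optimal, bound the scores from below by differentiating these exponentials, and then bound them from above by the conservation law.

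We follow that scheme. A portfolio reward is not linear, however, and the ranking of the assets by marginal reward can change along the trajectory. Our addition is to average the exponentials with the weights of a fixed \emph{interior} portfolio that outperforms the whole trajectory. Concavity makes this average decrease, which bounds all the scores at once. Measuring progress against a fixed portfolio is itself classical; \citet{helmbold} do so with the relative entropy.

Section~\ref{sec:flow} defines the flow and section~\ref{sec:theory} contains the theorem and its proof. Two examples, one of which explains the correction to the formula for the limit, are worked out in section~\ref{sec:examples}. Section~\ref{sec:conclusion} gathers some final comments.

\section{The softmax flow: formal definition and intuition}\label{sec:flow}

A portfolio of $K$ assets without short positions is a point of the simplex
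\[
\Scal_K=\Big\{\pi\in\R^K:\ \pi(k)\ge0,\ \sum_{k=1}^K\pi(k)=1\Big\}.
\]
The interior $\intS$ consists of the portfolios whose weights are all positive. For log-normal assets with drift $\mu\in\R^K$ and covariance matrix $\Sigma$, the reward is the expected logarithmic growth rate
\[
R(\pi)=\langle\mu,\pi\rangle-\tfrac12\|\pi\|_\Sigma^2,
\qquad \|x\|_\Sigma^2=\langle\Sigma x,x\rangle .
\]
We write $\|\cdot\|$ for the Euclidean norm and $\lambda\ge0$ for the smallest eigenvalue of $\Sigma$. Since $R$ is quadratic,
\begin{equation}\label{eq:taylor}
R(q)-R(p)=\langle\nabla R(p),q-p\rangle-\tfrac12\|q-p\|_\Sigma^2,
\qquad p,q\in\R^K .
\end{equation}

\subsection{The dynamics of the scores}

The softmax of $H\in\R^K$ is the portfolio $S(H)$ with weights $e^{H_k}/\sum_\ell e^{H_\ell}$. In continuous time, with exact gradients and no fees, Onflow reads
\begin{equation}\label{eq:flow}
\dot H(t)=\nabla(R\circ S)(H(t)),\qquad \pi_t=S(H(t)).
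\end{equation}
The algorithm starts at $H(0)=0$. We allow any $H(0)\in\R^K$, hence any $\pi_0\in\intS$. Introduce the normalizing factor and the vector of excess marginal rewards,
\[
Z(t)=\sum_{k=1}^K e^{H_k(t)},\qquad
a_t=\nabla R(\pi_t)-\langle\nabla R(\pi_t),\pi_t\rangle\,\one ,
\]
where $\one=(1,\dots,1)$. By construction $\langle a_t,\pi_t\rangle=0$. The Jacobian of $S$ at $H$ is $J(\pi)=\operatorname{diag}(\pi)-\pi\pi^T$ with $\pi=S(H)$, so \eqref{eq:flow} becomes
\begin{equation}\label{eq:coord}
\dot H_k(t)=\pi_t(k)\,a_t(k),
\qquad\text{and in particular}\qquad
\sum_{k=1}^K\dot H_k(t)=0 .
\end{equation}
The vector field is smooth and bounded, so the solution is unique and exists for all $t\ge0$.

\subsection{Comparison with a fixed portfolio}

If $q\in\Scal_K$ then $q-\pi_t$ is orthogonal to $\one$, and \eqref{eq:taylor} gives
\begin{equation}\label{eq:compare}
R(q)-R(\pi_t)\ \le\ \langle a_t,q-\pi_t\rangle-\tfrac\lambda2\|q-\pi_t\|^2\ \le\ \langle a_t,q\rangle .
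\end{equation}
Thus, as long as a better portfolio exists, some asset has a positive excess reward. The flow might still stall, because in \eqref{eq:coord} this excess is multiplied by a weight $\pi_t(k)$ that could be very small. Differentiating $e^{-H_k}$ instead of $H_k$ removes the weight, since $e^{-H_k(t)}\pi_t(k)=1/Z(t)$ is the same for all assets.

\section{Theoretical convergence results}\label{sec:theory}

For a non-empty set $\Lcal\subset\{1,\dots,K\}$ let $\one_\Lcal$ be its indicator vector. When $\Sigma$ is non-singular, let $\SL$ be the $K\times K$ matrix obtained by inverting the $\Lcal\times\Lcal$ block of $\Sigma$ and padding with zeros.

\begin{proposition}\label{prop:main}
Let the covariance matrix $\Sigma$ be non-singular, so that $\lambda>0$, and let $H(0)\in\R^K$ be arbitrary. Then:
\begin{enumerate}
\item\label{it:unique} $R$ has exactly one maximizer $\pi^\star$ in $\Scal_K$;
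\item\label{it:monotone} $t\mapsto R(\pi_t)$ is non-decreasing, and strictly increasing unless the trajectory is constant;
\item\label{it:global} $\pi_t\to\pi^\star$ as $t\to\infty$;
\item\label{it:formula} with $\Lcal=\{k:\pi^\star(k)>0\}$, this limit is
\begin{equation}\label{eq:limit}
\pi^\star=\SL\mu+\frac{1-\langle\one_\Lcal,\SL\mu\rangle}{\langle\one_\Lcal,\SL\one_\Lcal\rangle}\,\SL\one_\Lcal ;
\end{equation}
\item\label{it:rate} if the limit lies in $\intS$, there are $c_0,c_1>0$ such that $\|\pi_t-\pi^\star\|\le c_0e^{-c_1t}$ for all $t\ge0$.
\end{enumerate}
\end{proposition}

\begin{proof}
\noindent{\bf Proof of step \ref{it:unique}:}
A maximizer $\pi^\star$ exists by compactness. It satisfies $\langle\nabla R(\pi^\star),q-\pi^\star\rangle\le0$ for all $q\in\Scal_K$, so by \eqref{eq:taylor}
\begin{equation}\label{eq:growth}
R(\pi^\star)-R(q)\ge\tfrac\lambda2\|q-\pi^\star\|^2,\qquad q\in\Scal_K .
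\end{equation}
In particular it is unique.

\medskip
\noindent{\bf Proof of step \ref{it:monotone}:}
By \eqref{eq:flow}, $\frac{d}{dt}R(\pi_t)=\|\dot H(t)\|^2\ge0$. If $\dot H$ vanishes at some time, then $H$ is constant by uniqueness of the solution.

\medskip
\noindent{\bf Proof of step \ref{it:global}:}
Suppose that $\sup_tR(\pi_t)<R(\pi^\star)$. As $\intS$ is dense in $\Scal_K$, there are $q\in\intS$ and $\varepsilon>0$ with $R(q)-R(\pi_t)\ge\varepsilon$ for all $t$. Set
\[
\Phi(t)=\sum_{k=1}^Kq(k)\,e^{-H_k(t)}>0 .
\]
By \eqref{eq:coord} and \eqref{eq:compare},
\begin{equation}\label{eq:key}
\dot\Phi(t)=-\frac{\langle a_t,q\rangle}{Z(t)}\le-\frac{\varepsilon}{Z(t)} .
\end{equation}
Hence $q(k)e^{-H_k(t)}\le\Phi(0)$, and since $q(k)>0$ every score is bounded from below. The scores have a constant sum by \eqref{eq:coord}, so they are also bounded from above, and $Z(t)\le C$ for some constant $C$. Now \eqref{eq:key} gives $\Phi(t)\le\Phi(0)-\varepsilon t/C$, which is negative for large $t$, a contradiction. Therefore $R(\pi_t)$ increases to $R(\pi^\star)$, and $\pi_t\to\pi^\star$ by \eqref{eq:growth}.

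\medskip
\noindent{\bf Proof of step \ref{it:formula}:}
At $\pi^\star$ a small weight can be moved in either direction between any two assets of $\Lcal$. The entries of $-\nabla R(\pi^\star)=\Sigma\pi^\star-\mu$ indexed by $\Lcal$ therefore have a common value $c$. As $\pi^\star$ vanishes outside $\Lcal$, this means $\pi^\star=\SL(\mu+c\one_\Lcal)$. Solving $\langle\one_\Lcal,\pi^\star\rangle=1$ for $c$ gives \eqref{eq:limit}; the denominator is positive because $\Sigma$ is positive definite.

\medskip
\noindent{\bf Proof of step \ref{it:rate}:}
Each weight $\pi_t(k)$ is continuous, positive and has a positive limit, so $b=\inf_{t,k}\pi_t(k)>0$. Let $\delta(t)=R(\pi^\star)-R(\pi_t)$ and $r=\|\pi^\star-\pi_t\|$. By \eqref{eq:compare},
\[
\delta(t)\le\|a_t\|\,r-\frac\lambda2r^2\le\frac{\|a_t\|^2}{2\lambda},
\qquad\text{so}\qquad
\dot\delta(t)=-\|\dot H(t)\|^2\le-b^2\|a_t\|^2\le-2\lambda b^2\delta(t).
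\]
Thus $\delta(t)\le\delta(0)e^{-2\lambda b^2t}$, and \eqref{eq:growth} yields $\|\pi_t-\pi^\star\|\le\sqrt{2\delta(0)/\lambda}\;e^{-\lambda b^2t}$.
\end{proof}

\begin{remark}\label{rem:compare}
Proposition~\ref{prop:main} covers the five assertions of \citet[Proposition~1]{onflow}. Their first two are items \ref{it:unique} and \ref{it:monotone}. Their third, convergence to a point of an explicit finite set, follows from items \ref{it:global} and \ref{it:formula}: the set consists of the portfolios given by the right side of \eqref{eq:limit} as $\Lcal$ varies. (Their expression for this set needs the correction explained in section~\ref{sec:formula}.) Their fourth, convergence to $\pi^\star$ when $\|\pi_0-\pi^\star\|_\Sigma\le c_\epsilon$, holds with any $c_\epsilon$ by item \ref{it:global}. Their fifth, that an interior limit is optimal and is approached exponentially fast, is items \ref{it:global} and \ref{it:rate}.

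Steps \ref{it:unique}, \ref{it:monotone} and \ref{it:formula} are standard and have counterparts in the original proof, as does the lower bound $b$. The simplification lies in step \ref{it:global}, which replaces the analysis of the stationary points, LaSalle's principle and both identifications of the limit, and in step \ref{it:rate}, where the classical gradient inequality of \citet{polyak} replaces the compactness argument.
\end{remark}

\begin{remark}\label{rem:boundary}
A softmax has no zero weight, but the induced equation $\dot\pi=J(\pi)^2\nabla R(\pi)$ makes sense on all of $\Scal_K$. The assertions listed in Remark~\ref{rem:compare} extend to an initial value $\pi_0$ on the boundary, the fourth with a suitable $c_\epsilon$. Let $\Mcal$ be the support of $\pi_0$. The rows and columns of $J(\pi)$ vanish outside the support of $\pi$, so the solution is the flow \eqref{eq:flow} of the market formed by the assets in $\Mcal$, padded with zeros. By Proposition~\ref{prop:main} the reward is non-decreasing and $\pi_t$ tends to the best portfolio supported in $\Mcal$, which has the form \eqref{eq:limit} for its own support and is not interior. If
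$\|\pi_0-\pi^\star\|_\Sigma\le c_\epsilon:=\frac12\sqrt\lambda\,\min_{k\in\Lcal}\pi^\star(k)$,
then $\Mcal$ contains the support $\Lcal$ of $\pi^\star$, so the limit is $\pi^\star$.
\end{remark}

\begin{remark}\label{rem:slow}
A rate is also available when $\pi^\star$ lies on the boundary, by the argument that \citet{mei} and \citet{walton} use for bandits. Item \ref{it:global} shows that $\beta=\inf\{\pi_t(k):t\ge0,\ k\in\Lcal\}$ is positive. By \eqref{eq:compare} and \eqref{eq:coord},
\[
\delta(t)\le\langle a_t,\pi^\star\rangle\le\max_{k\in\Lcal}|a_t(k)|\le\|\dot H(t)\|/\beta .
\]
Hence $\dot\delta\le-\beta^2\delta^2$, and $R(\pi^\star)-R(\pi_t)\le1/(\beta^2t)$ for all $t>0$.
\end{remark}

\begin{remark}\label{rem:concave}
The contradiction in step \ref{it:global} uses \eqref{eq:compare} only in the form $R(q)-R(\pi_t)\le\langle a_t,q\rangle$, which follows from concavity alone. Therefore $R(\pi_t)\to\max_{\Scal_K}R$ for every reward that is concave on $\Scal_K$ and of class $C^2$ near it. An example beyond the log-normal model is $R(\pi)=\E\ln\langle\pi,f\rangle$, where the price relatives $f$ have any law with compact support in $(0,\infty)^K$.
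\end{remark}

\section{Examples and discussion}\label{sec:examples}

\subsection{Three assets: the formula for the limit}\label{sec:formula}

In \citet{onflow} the possible limits are written as
\begin{equation}\label{eq:printed}
\one_\Lcal\odot\Sigma^{-1}\mu+\frac{1-\langle\one_\Lcal,\Sigma^{-1}\mu\rangle}{\langle\one_\Lcal,\SL\one_\Lcal\rangle}\,\SL\one_\Lcal,
\qquad\emptyset\ne\Lcal\subset\{1,\dots,K\},
\end{equation}
where $\odot$ is the entrywise product. This is the right side of \eqref{eq:limit} with $\one_\Lcal\odot\Sigma^{-1}\mu$ in place of $\SL\mu$. The two formulas agree if $\Sigma$ is diagonal, if $\Lcal$ contains all the assets, or if $\Lcal$ is a singleton (both then give a vertex). In particular they always agree for $K=2$. In general, however, the limit need not be of the form \eqref{eq:printed}. Take
\[
\Sigma=\begin{pmatrix}1&0&1\\0&1&0\\1&0&2\end{pmatrix},\qquad
\mu=(1,1,0),\qquad p=(\tfrac12,\tfrac12,0).
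\]
The matrix is positive definite, since $\|x\|_\Sigma^2=(x_1+x_3)^2+x_2^2+x_3^2$. We have $\nabla R(p)=(\frac12,\frac12,-\frac12)$, so $\langle\nabla R(p),q-p\rangle=-q(3)\le0$ for $q\in\Scal_3$. By \eqref{eq:taylor} $p$ is the optimum, and hence it is the limit of the flow.

The vector \eqref{eq:printed} vanishes outside $\Lcal$, so it could equal $p$ only for $\Lcal=\{1,2\}$ or $\Lcal=\{1,2,3\}$. Using $\Sigma^{-1}\mu=(2,1,-1)$ and $\Sigma^{-1}\one=(1,1,0)$, these two sets give $(1,0,0)$ and $(\frac32,\frac12,-1)$, neither of which is $p$. Formula \eqref{eq:limit} with $\Lcal=\{1,2\}$ gives $(1,1,0)-\frac12(1,1,0)=p$.

\subsection{Two assets: the rate at the boundary}

Let $K=2$, let $\Sigma$ be the identity and let $\mu=(2,0)$. Then $R(1-x,x)=\frac32-x-x^2$, so $\pi^\star=(1,0)$. By \eqref{eq:coord} the weight $x=\pi_t(2)$ satisfies
\[
\dot x=x(1-x)(\dot H_2-\dot H_1)=-2x^2(1-x)^2(1+2x).
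\]
Since $x\to0$, the derivative of $1/x$ tends to $2$. Both $x$ and $\delta=x+x^2$ are thus asymptotic to $1/(2t)$. The hypothesis of item \ref{it:rate} cannot be dropped, and the order $1/t$ in Remark~\ref{rem:slow} cannot be improved in general.

\section{Conclusion}\label{sec:conclusion}

The convergence of Onflow rests on two facts: the sum of the scores is constant, and $\sum_kq(k)e^{-H_k}$ decreases as long as the portfolio $q$ is better than the current one. Together they exclude any non-optimal limiting reward, wherever the softmax flow starts and wherever the optimum lies.

Like the original theorem, the result assumes exact gradients and no fees. Gradients sampled from observed prices, and fees that depend on the previous allocation, make the objective vary in time and are not treated here.

\end{document}
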